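# COMPUTING LONG–SHORT RISK PARITY WEIGHTS IN POLYLOGARITHMICALLY MANY ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a positive definite $N\times N$ matrix $C$ and a positive vector $b$, the risk budget equation $Cx=b/x$ has $2^N$ solutions, one in each orthant. For equal budgets, path following reaches the long-only solution in $\sqrt N$ iterations times a logarithm of the conditioning. We ask how much of this cost is due to prescribing the signs. For equal budgets and in exact arithmetic, we give a randomized algorithm that reaches the region of quadratic convergence of one of the $2^N$ solutions after an expected $O(\log^3N)$ matrix inversions and products, for every $C$. A deterministic version reaches a solution with at most $\theta N$ short positions after $O((\theta^{-1}+\log N)\log^2(\kappa N))$ linear systems, where $\kappa$ is the condition number of the correlation matrix. For unequal budgets the same bounds hold with $N$ replaced by $\sum_i b_i/\min_i b_i$ and with short positions counted by their budgets.

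## 1. Introduction

Consider $N\ge2$ assets with positive definite covariance matrix $C$. In a portfolio $x\in\mathbb R^N$, asset $i$ carries the share $MRC_i(x)=x_i(Cx)_i/x^TCx$ of the risk. Given budgets $b_i>0$, a *risk budget* portfolio is one whose shares are proportional to the $b_i$. The case of equal budgets is *risk parity*. Up to a scalar multiple, these portfolios are the solutions of

$$Cx=bx^{-1}. \tag{1}$$

Products, quotients and absolute values of vectors are taken entrywise. We normalize $\min_i b_i=1$ and write $S=\sum_i b_i\ge N$. Let $\kappa$ be the condition number of the correlation matrix of $C$.

Spinu [S13] showed that a damped Newton method approaches the positive solution of (1) in $O(S\log(\kappa N))$ iterations. For equal budgets, (1) is the diagonal scaling problem of Khachiyan and Kalantari [KK92], and path following takes $O(\sqrt N\log(\kappa N))$ iterations. To our knowledge this remains the best bound for general $C$ that is logarithmic in the conditioning. When the off-diagonal entries of $C$ are nonpositive, Vladu [V25] lowered the exponent to $1/3$, and Liu, Sidford and Tu [LST26] obtained a polylogarithmic bound.

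These results all fix the orthant in advance. However, (1) has exactly one solution in each of the $2^N$ open orthants [S13, Prop. 1.3], and each of them meets the budgets exactly. Bai, Scheinberg and Tütüncü [BST16] study these solutions through a nonconvex least-squares model. Choi and Chen [CC22] report that a Newton solver without positivity safeguards sometimes ends at one with negative weights. We ask whether the problem becomes easier when *the algorithm may choose the signs*, or a small fraction of them. We show that it does, with no structural assumption on $C$.

The solutions of (1) are the critical points of

$$F(x)=\tfrac12x^TCx-\sum_i b_i\log|x_i|,$$

which is self-concordant on each orthant. Write $\|u\|_M=(u^TMu)^{1/2}$ and $\lambda_F(x)=\|F'(x)\|_{F''(x)^{-1}}$. We say that $x$ *locates* the solution $x^*$ in its orthant if $\lambda_F(x)\le1/4$. From such a point, undamped Newton steps stay in the orthant and reach $\|x-x^*\|_C\le Tol$ in $O(\log\log(1/Tol))$ steps [N04, Thms 4.1.13, 4.1.14].

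We work in exact real arithmetic. An *iteration* consists of a bounded number of inversions and products of matrices of order at most $N$, together with elementary vector operations.

**Theorem 1.1.** *Let $0<\theta\le1$. A deterministic algorithm locates a solution $x^*$ of (1) with*

$$\sum_{i:\,x_i^*<0}MRC_i(x^*)\le\theta$$

*in $O\big((\theta^{-1}+\log S)\log^2(\kappa S)\big)$ iterations. Each matrix it inverts is a principal submatrix of $C$ plus a nonnegative diagonal matrix.*

Conjugating $C$ by a diagonal matrix of signs gives the same statement for any other preferred orthant. When no orthant is preferred, the condition number can be removed.

**Theorem 1.2.** *A randomized algorithm locates one of the $2^N$ solutions of (1) in an expected number $O(\log^3S)$ of iterations. Its output is always correct, and the bound does not depend on $C$.*

All implied constants are absolute. For risk parity $S=N$, which gives the following.

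**Corollary 1.3.** *Some long–short risk parity portfolio can be computed to tolerance $Tol$ in an expected number $O(\log^3N+\log\log(1/Tol))$ of iterations. One in which at least 99% of the positions are long can be computed deterministically in $O(\log N\log^2(\kappa N)+\log\log(1/Tol))$ iterations.*

The method raises the risk contributions from a tiny level to their budgets, by factors $1+\eta$ with $\eta$ much larger than $N^{-1/2}$. Each increase throws a fraction $O(\eta^2)$ of the budget off its path, and the assets concerned may acquire large negative risk contributions. The main point (Theorem 2.2) is that these contributions can be driven to zero at a dimension-free rate, with only proportional damage to the other assets. The affected assets then re-enter, long or short, and the process repeats.

Several ingredients come from earlier work. When all contributions are positive, our linear system is the primal–dual system of [KMY89]. Moving targets are used in [JRTV96], and a homotopy that makes an artificial linear term negligible is used in [KK92], [V25]. Altering a few troublesome coordinates in order to take longer steps is familiar from maximum flow algorithms [CKMST11], [M13].

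## 2. The algorithm

**2.1. Preliminaries.** We work with pairs $x,y\in\mathbb R^N$ of arbitrary signs, and put

$$w=xy,\qquad g=Cx-y .$$

We call $g$ the *defect*. A solution of (1) is a pair with $g=0$ and $w=b$. If $x$ has no zero entry, then $F'(x)=g+(w-b)/x$. The Hessian $F''(x)=C+\mathrm{diag}(bx^{-2})$ dominates both $C$ and $\mathrm{diag}(x^{-2})$, so

$$\lambda_F(x)\le\|g\|_{C^{-1}}+\|w-b\|_2 . \tag{2}$$

For a set $G$ of assets we write $b(G)=\sum_{i\in G}b_i$.

**2.2. The potential.** A *state* consists of a pair $(x,y)$, a partition of the assets into an *active* set $A$ and a *retired* set $Z$, and a *target* $\beta_i>0$ for each $i\in A$. It is *admissible* if $|w_i-\beta_i|\le\beta_i/2$ for all $i\in A$. Let

$$H(t)=\begin{cases}t^2/2,&|t|\le1,\\ |t|-1/2,&|t|\ge1,\end{cases}\qquad\quad \chi(t)=\max(-t,\;t/20).$$

Huber's function $H$ is 1-Lipschitz and satisfies $H(t)\le t^2/2$. The potential of a state is

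$$\Phi=\sum_{i\in A}\beta_iH(w_i/\beta_i-1)+\sum_{i\in Z}\chi(w_i). \tag{3}$$

In an admissible state the terms of the first sum are $(w_i-\beta_i)^2/(2\beta_i)$, so

$$\sum_{i\in A}\frac{(w_i-\beta_i)^2}{\beta_i}\le2\Phi,\qquad\sum_{i\in Z}|w_i|\le20\Phi . \tag{4}$$

To *prune* a state is to retire every active asset with $|w_i-\beta_i|>\beta_i/2$. The result is admissible.

**Lemma 2.1.** *Pruning does not increase $\Phi$. The assets it retires have total target at most $20\Phi$, where $\Phi$ is the potential before pruning.*

*Proof.* We claim that $H(t-1)\ge\chi(t)+1/20$ when $|t-1|\ge1/2$. For $t\le0$ the left side is $|t|+1/2$. For $0\le t\le1/2$ it is at least $1/8$, and the right side is at most $3/40$. The two sides agree at $t=3/2$, and beyond that point the left side has the larger slope. Hence retiring asset $i$ lowers $\Phi$ by at least $\beta_i/20$, while $\Phi$ stays nonnegative. □

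**2.3. The descent step.** Fix an admissible state. We use the possibly degenerate inner product

$$\langle a,c\rangle=\sum_i|w_i|a_ic_i,\qquad\|a\|=\langle a,a\rangle^{1/2}.$$

Given $a\in\mathbb R^N$, define $\Delta\in\mathbb R^N$ by

$$\Delta_i=0\ \text{ if }x_i=0,\qquad (C\Delta)_i+\Big|\frac{y_i}{x_i}\Big|\Delta_i=\frac{|w_i|a_i}{x_i}\ \text{ if }x_i\ne0 . \tag{5}$$

This is a positive definite system on the support of $x$. Let $Pa$ be the vector equal to $\Delta/x$ on that support and to zero elsewhere. The *move with source $a$* replaces $(x,y)$ by $(x+\Delta,\,y+C\Delta)$. It preserves the defect.

Let $\nu$ be the indicator vector of $\{i:w_i<0\}$, and set

$$s_i=\begin{cases}1-w_i/\beta_i,&i\in A,\\ 1,&i\in Z,\ w_i<0,\\ -1/20,&i\in Z,\ w_i\ge0.\end{cases}$$

A *descent step* is the following iteration.

- Compute $\gamma=s-2P\nu$.
- If $\|\gamma\|\ge\|s\|/100$, make the move with source $a=\gamma/10$.
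- Otherwise make the move with source $a=\pm\nu/3$, with the sign chosen so that $\langle\gamma,a\rangle\ge0$.
- Prune.

The first kind of move is a gradient step. The potential is not convex in $x$, and the second kind follows a direction of negative curvature. An active asset is *disturbed* if it is retired or if $x_i$ changes sign. The next theorem is proved in the Appendix.

**Theorem 2.2.** *Let $c_0=1/(4\cdot10^6)$. A descent step from an admissible state of potential $\Phi$ leads to an admissible state with the same defect and with potential at most $(1-c_0)\Phi$. The assets it disturbs have total target at most $21\Phi$.*

Now start from any state of potential $\Phi$, prune it, and make any number of descent steps. By Lemma 2.1 and a geometric series, the disturbed assets have total target at most

$$c_1\Phi,\qquad c_1=22/c_0 . \tag{6}$$

**2.4. Raising the targets.** In the next proposition $b$ may be any positive vector.

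**Proposition 2.3.** *Partition the assets into $A_0$, $G\ne\emptyset$ and $Z_0$. Let $0<\mu_0\le1/e$, $0<\theta\le1$ and $\epsilon>0$. Suppose that a pair $(x,y)$ satisfies*

$$w=b\ \text{ on }A_0,\qquad w=\mu_0b\ \text{ on }G,\qquad w=0\ \text{ on }Z_0,$$

*and declare $A_0\cup G$ active. Then*

$$O\big(\theta^{-1}\log^2(1/\mu_0)+\log(2+b(G)/\epsilon)\big)$$

*descent steps suffice to reach an admissible state with targets $b_i$, the same defect, and $\Phi\le\epsilon$. The assets disturbed on the way have total budget at most $\theta\,b(G)$.*

*Proof.* Put $B=b(G)$, $L=\log(1/\mu_0)$, $m=\lceil16c_1L^2/\theta\rceil$ and $\eta=e^{L/m}-1$. Then $\eta\le2L/m\le1$. At *level* $\mu$, the target of an active asset is $\mu b_i$ if $i\in G$, and $b_i$ otherwise. We pass from level $\mu_0$ to level $1$ in $m$ rounds, keeping the state admissible and $\Phi\le\eta^2\mu B$. Initially $\Phi=0$.

A round begins by replacing $\mu$ with $(1+\eta)\mu$. The term of (3) belonging to an active $i\in G$ with old target $\beta_i$ becomes at most

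$$\frac{(w_i-\beta_i-\eta\beta_i)^2}{2\beta_i}\le\frac{(w_i-\beta_i)^2}{\beta_i}+\eta^2\beta_i .$$

The potential therefore becomes at most $2\Phi+\eta^2\mu B\le3\eta^2\mu B$. We prune and make $\lceil2/c_0\rceil$ descent steps. This restores the invariant, since $e^{-2}<1/3$. Every target is at least $\mu b_i$, so by (6) the round disturbs a total budget of at most $3c_1\eta^2B$.

At level $1$ we have $\Phi\le\eta^2B$. A further $O(\log(2+B/\epsilon))$ steps give $\Phi\le\epsilon$ and disturb a budget of at most $c_1\eta^2B$. The total disturbed budget is at most $4mc_1\eta^2B\le16c_1L^2B/m\le\theta B$. □

Both algorithms run in *phases*. A phase consists of a *restart*, which gives retired assets a tiny positive contribution at the price of a small defect, followed by Proposition 2.3. The algorithms begin with $x=y=0$ and all assets retired, and they stop when a phase ends with $Z=\emptyset$. In both we set

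$$\tau=10^{-3}S^{-2}.$$

## 3. Proof of Theorem 1.1

After a positive diagonal scaling we may assume that $C$ is a correlation matrix. Its eigenvalues then lie in $[1/\kappa,\kappa]$. Put

$$\mu_0=\frac{\tau^2}{3\kappa S},\qquad\epsilon=\mu_0^2 .$$

If $\kappa$ is not known, one may use $N\operatorname{tr}C^{-1}\in[\kappa,N^2\kappa]$ in its place.

**3.1. The restart.** Take an admissible state with targets $b_i$ and $\Phi\le\epsilon$. Let $\beta=b$ on $A$ and $\beta=\mu_0b$ on $Z$. Write $p=(x+y)/2$ and $r=(x-y)/2$, so that $w=p^2-r^2$. With $\mathrm{sign}(0)=1$, define

$$d_i=\mathrm{sign}(p_i)\sqrt{r_i^2+\beta_i}-p_i ,$$

and replace $(x,y)$ by $(x+d,\,y+d)$. The new products are $(p+d)^2-r^2=\beta$. The new $x_i$ has the sign of $p_i$. Thus active assets keep their signs, and in the first phase every $x_i$ becomes positive.

Since $p_i$ and $p_i+d_i$ do not have opposite signs, $d_i^2\le|(p_i+d_i)^2-p_i^2|=|\beta_i-w_i|$. By (4) and the Cauchy–Schwarz inequality,

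$$\|d\|_2^2\le\sqrt{2S\epsilon}+20\epsilon+\mu_0S\le3\mu_0S=\tau^2/\kappa .$$

The defect changes by $Cd-d$, and

$$\|Cd-d\|_{C^{-1}}\le\|d\|_C+\|d\|_{C^{-1}}\le2\tau . \tag{7}$$

The new pair satisfies the hypothesis of Proposition 2.3 with $A_0=A$, $G=Z$ and $Z_0=\emptyset$.

**3.2. Counting the phases.** We apply Proposition 2.3 with parameter $\theta/2$ in the first phase and $1/2$ in later phases. Every asset that is retired at the end of a phase was disturbed during that phase. By induction, phase $k$ disturbs a budget of at most $2^{-k}\theta S$. Since every $b_i\ge1$, there are at most $1+\log_2S\le2S$ phases. The first takes $O(\theta^{-1}\log^2(\kappa S))$ iterations, and each of the others takes $O(\log^2(\kappa S))$.

At the end all assets are active, so $x$ has no zero entry. By (2), (4) and (7),

$$\lambda_F(x)\le4S\tau+\sqrt{2S\epsilon}<1/4 .$$

An asset that was never disturbed still has $x_i>0$. The others have total budget at most $\sum_{k\ge1}2^{-k}\theta S=\theta S$. The solution $x^*$ located by $x$ has the signs of $x$, and $MRC_i(x^*)=b_i/S$. □

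## 4. Proof of Theorem 1.2

The condition number entered only through the restart, which we now replace. We use repeatedly the following standard identity, valid for a positive definite matrix $M$ and an index set $T$:

$$\min\{z^TMz:\ z_T=u\}=u^T\big((M^{-1})_{TT}\big)^{-1}u . \tag{8}$$

The minimizer is found in one iteration. Put

$$\Lambda=(9N)^{1+64\log N},\qquad\mu_0=\frac{\tau^2}{8S^3},\qquad\epsilon=\frac{\tau^2}{84\Lambda}.$$

**4.1. The restart.** A retired asset has $x_iy_i$ close to zero, and we must decide which factor to treat as zero. The next lemma, proved in the Appendix, makes this decision.

**Lemma 4.1.** *Let $Q$ be positive definite of order at most $N$. In an expected number $O(\log N)$ of iterations one can partition its indices into two possibly empty sets $I$ and $J$ such that*

$$Q_{II}\succeq\Lambda^{-1}\mathrm{Id},\qquad(Q^{-1})_{JJ}\succeq\Lambda^{-1}\mathrm{Id}.$$

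**Lemma 4.2.** *Let $Z$ be a nonempty set of assets, $Q$ a positive definite matrix indexed by $Z$, and $p,q\in\mathbb R^Z$ with $\|p\|_2^2,\|q\|_2^2\le21\epsilon$. In an expected number $O(\log N)$ of iterations one can find $G\subseteq Z$ with $b(G)\ge b(Z)/2$, and vectors $p^+,q^+$, such that*

$$\|p^+-p\|_Q\le\tau,\qquad\|q^+-q\|_{Q^{-1}}\le\tau,\qquad p^+q^+=\begin{cases}\mu_0b&\text{on }G,\\0&\text{on }Z\setminus G.\end{cases}$$

*Proof.* Take $I,J$ from Lemma 4.1. The statement is symmetric under the exchange $(p,Q,I)\leftrightarrow(q,Q^{-1},J)$, so we may assume $b(I)\ge b(Z)/2$. Put $G=I$ and $R=(Q_{II})^{-1}$.

By (8) there is a vector $\bar p$ with $\bar p_J=0$ and $\|\bar p-p\|_Q\le\sqrt{21\epsilon\Lambda}=\tau/2$. For $i\in I$ draw independent $r_i$ uniformly from $[-1,1]$, and let $\rho_i=r_i/\sqrt{R_{ii}}$. Set

$$p^+_I=\bar p_I+\frac{\tau}{2N}R\rho,\qquad p^+_J=0 .$$

Then $\|p^+-\bar p\|_Q=\frac\tau{2N}\|\rho\|_R\le\frac\tau{2N}\sum_i|r_i|\le\tau/2$. Hence $\|p^+-p\|_Q\le\tau$.

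Given the other $r_j$, the entry $p_i^+$ is uniform on an interval of length $\tau\sqrt{R_{ii}}/N$. By a union bound, with probability at least $1/2$ we have

$$|p_i^+|\ge\frac{\tau\sqrt{R_{ii}}}{4N^2}\qquad\text{for all }i\in I .$$

We redraw until this holds, and then put $q_I^+=\mu_0b_I/p_I^+$. The products $p^+q^+$ are now as required, whatever $q_J^+$ is. Moreover,

$$\|q_I^+\|_R\le\sum_{i\in I}|q_i^+|\sqrt{R_{ii}}\le\frac{4\mu_0SN^2}{\tau}\le\frac\tau2,\qquad\|q_I\|_R\le\sqrt{21\epsilon\Lambda}=\frac\tau2 .$$

By (8) with $M=Q^{-1}$, we can choose $q_J^+$ so that $\|q^+-q\|_{Q^{-1}}=\|q_I^+-q_I\|_R\le\tau$. □

**Lemma 4.3.** *Consider an admissible state with $\Phi\le\epsilon$, $Z\neq\emptyset$, and $w_i\le2S$ on $A$. In an expected number $O(\log N)$ of iterations one can find $G\subseteq Z$ with $b(G)\ge b(Z)/2$, and a pair $(x^+,y^+)$, such that $w^+=\mu_0b$ on $G$, $w^+=0$ on $Z\setminus G$, and*

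$$\|w_A^+-w_A\|_2\le3\sqrt S\,\tau,\qquad\|g^+-g\|_{C^{-1}}\le2\tau .$$

*Proof.* For a positive diagonal matrix $D$, the substitution $(x,y,C)\mapsto(Dx,\,D^{-1}y,\,D^{-1}CD^{-1})$ preserves products and $C^{-1}$-norms of defects. We may therefore assume that $|x_i|=|y_i|$ when $w_i\ne0$, and that $x_i^2,y_i^2\le\epsilon/N$ when $w_i=0$. By (4), the vectors $p=x_Z$ and $q=y_Z$ then have squared length at most $21\epsilon$.

Let $Q=C_{ZZ}-C_{ZA}(C_{AA}+\mathrm{Id})^{-1}C_{AZ}$. Extend $z\in\mathbb R^Z$ to $\hat z\in\mathbb R^N$ by $\hat z_A=-(C_{AA}+\mathrm{Id})^{-1}C_{AZ}z$. Then

$$(C\hat z)_A=-\hat z_A,\qquad(C\hat z)_Z=Qz,\qquad\|\hat z\|_C^2+\|\hat z_A\|_2^2=z^TQz . \tag{9}$$

In particular $Q$ is positive definite. Apply Lemma 4.2, and put $u=p^+-p$ and $v=Q^{-1}(q^+-q)$. Both have $Q$-norm at most $\tau$. Define

$$x^+=x+\hat u,\qquad y^+=y+C\hat v .$$

On $Z$ this pair equals $(p^+,q^+)$. The defect changes by $C(\hat u-\hat v)$, whose $C^{-1}$-norm is at most $2\tau$ by (9). Again by (9), $x_A$ and $y_A$ each move by at most $\tau$ in Euclidean norm. Their entries were at most $\sqrt{2S}$ in absolute value, so $\|w_A^+-w_A\|_2\le2\sqrt{2S}\,\tau+\tau^2\le3\sqrt S\,\tau$. □

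**4.2. Counting the phases.** This restart changes the active products slightly, so we let the targets drift with them. We claim that after $k$ phases the state is admissible, $\Phi\le\epsilon$, and

$$\|g\|_{C^{-1}}\le2k\tau,\qquad\|\beta_A-b_A\|_2\le4k\sqrt S\,\tau,\qquad b(Z)\le(5/8)^kS . \tag{10}$$

This holds for $k=0$. Suppose it holds for $k$ and that $Z\ne\emptyset$. Then $(8/5)^k\le S$, so $k+1\le2S$ and $4(k+1)\sqrt S\,\tau\le1/100$. In particular $w_i\le\frac32\beta_i\le2S$ on $A$, and (4) gives $\|w_A-\beta_A\|_2\le\sqrt S\,\tau$.

Apply Lemma 4.3, and define $\tilde b=w^+$ on $A$ and $\tilde b=b$ on $Z$. Then

$$\|\tilde b-b\|_2\le4(k+1)\sqrt S\,\tau\le1/100,$$

so each $\tilde b_i$ is within one percent of $b_i$. Now apply Proposition 2.3 with budgets $\tilde b$, with $A_0=A$ and $Z_0=Z\setminus G$, and with parameter $1/5$. The disturbed assets have $\tilde b$-budget at most $b(G)/5$, hence $b$-budget at most $b(G)/4$. The new retired set therefore has budget at most

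$$b(Z)-\tfrac34b(G)\le\tfrac58b(Z).$$

This proves the claim for $k+1$.

By (10) there are $O(\log S)$ phases, and at most $2S$. We have $\log(1/\mu_0)=O(\log S)$ and $\log(1/\epsilon)=O(\log^2S)$, so each phase takes $O(\log^2S)$ iterations in expectation, whatever state it starts from. At the end all assets are active, and (2), (4) and (10) give

$$\lambda_F(x)\le4S\tau+\sqrt S\,\tau+1/100<1/4 .\qquad□$$

**4.3. Performance.** a) The constants have not been optimized and are far too large for practical use. We report no numerical experiments and do not analyze rounding errors.

b) For $\theta<1/S$, Theorem 1.1 returns the long-only solution, but its bound is then worse than the known ones. For risk parity it improves on $\sqrt N$ once $\theta$ exceeds $N^{-1/2}$, up to logarithmic factors.

c) We prove no lower bound for the long-only problem. However, a long-only version of Theorem 1.2 would decide linear feasibility with polylogarithmically many matrix inversions (cf. [KK92]). Given a matrix $M$, let $x^*$ be the positive solution for $C=M^TM+\delta\,\mathrm{Id}$ and $b_i=1$. Put $\rho=\min\{\|Mz\|_2:z\ge0,\ \|z\|_2=1\}$. If $\rho=0$, pairing (1) with a minimizer gives $\|x^*\|_2^2\ge1/\delta$. If $\rho>0$, then $\|x^*\|_2^2\le N/\rho^2$. For integer $M$, an exponentially small $\delta$ separates the two cases.

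## 5. Appendix

We use the notation of Section 2.3. Let $\psi_i$ be the term of asset $i$ in (3), regarded as a function of $w_i$.

**Lemma 5.1.** *In an admissible state, for every $i$ and every real $t$,*

$$\psi_i(w_i+|w_i|t)\le\psi_i(w_i)-|w_i|s_it+3|w_i|H(t).$$

*Proof.* There is nothing to prove if $w_i=0$. Otherwise $\psi_i'(w_i)=-s_i$, and we bound the first-order Taylor remainder. If $i$ is active, then $|s_i|\le1/2$ and $w_i\le\frac32\beta_i$, while $\psi_i'$ is bounded by $1$ and is $1/\beta_i$-Lipschitz. The remainder is thus at most $w_i\min(\frac34t^2,\frac32|t|)$. If $i$ is retired, it is at most $\frac{21}{20}|w_i|\max(|t|-1,0)$. Both quantities are at most $3|w_i|H(t)$. □

**5.1. Proof of Theorem 2.2.** Put $E=\|s\|^2$, and let $\mathbf 1$ be the vector of ones. A term-by-term comparison gives

$$\Phi/20\le E\le3\Phi . \tag{11}$$

Note also that $s_i=1$ where $\nu_i=1$, and $|s_i|\le1/2$ elsewhere. In particular $s\nu=\nu$ and $\|\nu\|\le\|s\|$.

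Consider a move with source $a$, and let $v=Pa$. By (5),

$$x_i(C\Delta)_i=|w_i|(a_i-v_i)\qquad\text{for all }i. \tag{12}$$

On the support of $x$ we have $P=(XCX+W)^{-1}W$, with $X=\mathrm{diag}(x)$ and $W=\mathrm{diag}(|w|)$. So $P$ is symmetric for $\langle\cdot,\cdot\rangle$. By (12), the products after the move are

$$(1+v)\big(w+|w|(a-v)\big)=w+|w|(\ell+q),\qquad\ell=a-2\nu v,\quad q=v(a-v).$$

The positivity of $C$ enters through another consequence of (12):

$$\langle\mathbf 1,q\rangle=\Delta^TC\Delta\ge0 . \tag{13}$$

Hence $\|v\|^2+\|a-v\|^2\le\|a\|^2$. Since $\ell_i=(a_i-v_i)\pm v_i$, it follows that

$$\|v\|\le\|a\|,\qquad\|\ell\|^2\le2\|a\|^2,\qquad\langle\mathbf 1,|q|\rangle\le\tfrac12\|a\|^2 . \tag{14}$$

Furthermore, $\langle s,\ell\rangle=\langle s,a\rangle-2\langle\nu,Pa\rangle=\langle\gamma,a\rangle$. By Lemma 5.1, the potential $\Phi^+$ after the move and before pruning satisfies

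$$\Phi-\Phi^+\ge\langle\gamma,a\rangle+\langle s,q\rangle-3\langle\mathbf 1,H(\ell+q)\rangle . \tag{15}$$

*Case 1: $\|\gamma\|\ge\|s\|/100$.* Here $a=\gamma/10$. Using $H(\ell+q)\le\ell^2/2+|q|$, $|s|\le1$ and (14), we obtain

$$\Phi-\Phi^+\ge\langle\gamma,a\rangle-5\|a\|^2=\frac{\|\gamma\|^2}{20}\ge\frac{E}{2\cdot10^5}.$$

*Case 2: $\|\gamma\|<\|s\|/100$.* Here $a=2h\nu$ with $h=\pm1/6$, and $\langle\gamma,a\rangle\ge0$. The definition of $\gamma$ gives $v=h(s-\gamma)$. Therefore

$$\ell=2h\nu\gamma,\qquad q=h^2(\sigma+e),\qquad\text{where}\quad\sigma=s(2\nu-s),\quad e=2\gamma(s-\nu)-\gamma^2 .$$

Since $|s-\nu|\le|s|$,

$$\langle\mathbf 1,|e|\rangle\le2\|\gamma\|\,\|s\|+\|\gamma\|^2\le0.0201\,E .$$

Where $\nu_i=1$ we have $s_i=\sigma_i=1$. Elsewhere $\sigma_i=-s_i^2$ and $s_i\le1/2$. In both cases $(s_i-\frac34)\sigma_i\ge s_i^2/4$ and $|s_i-\frac34|\le\frac54$. Together with (13), this gives the key estimate

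$$\langle s,q\rangle\ge\langle s-\tfrac34\mathbf 1,\,q\rangle\ge h^2\Big(\frac E4-\frac54\langle\mathbf 1,|e|\rangle\Big).$$

For the last term of (15), note that $\sigma^2\le s^2$. Hence

$$H(\ell+q)\le\tfrac12(\ell+h^2\sigma)^2+h^2|e|\le4h^2\gamma^2+h^4s^2+h^2|e| .$$

Substituting in (15), with $h^2=1/36$,

$$\Phi-\Phi^+\ge\frac1{36}\Big(\frac E4-\frac E{12}-\frac{17}4\langle\mathbf 1,|e|\rangle-12\|\gamma\|^2\Big)\ge\frac E{36}\Big(\frac16-0.0855-0.0012\Big)\ge\frac E{500}.$$

In either case (11) gives $\Phi^+\le(1-c_0)\Phi$. By Lemma 2.1, pruning preserves this bound and retires a total target of at most $20\Phi$.

It remains to count the sign changes. By (14), $\|\gamma\|\le\|s\|+2\|\nu\|\le3\|s\|$, so $\|a\|\le\|s\|/3$ in both cases. If an active $x_i$ changes sign, then $|v_i|\ge1$, and so $\beta_i\le2w_iv_i^2$. These assets have total target at most $2\|v\|^2\le2E/9\le\Phi$. □

**5.2. Proof of Lemma 4.1.** We assign a fixed fraction of the indices and then recurse. The selection follows the first step of the restricted invertibility argument of Bourgain and Tzafriri [BT87].

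Let $n\ge1$ be the order of $Q$, and let $K=\mathrm{Id}-(Q+\mathrm{Id})^{-1}$. Replacing $Q$ by $Q^{-1}$ replaces $K$ by $\mathrm{Id}-K$ and exchanges the roles of $I$ and $J$. We may therefore assume that $U=\{i:K_{ii}\ge1/2\}$ has $u\ge n/2$ elements. Let $f_i$ be the columns of $K^{1/2}$. Since $K\preceq\mathrm{Id}$, every orthogonal projection $\Pi$ satisfies $\sum_i\|\Pi f_i\|_2^2\le\operatorname{rank}\Pi$.

Draw a uniformly random subset $V\subseteq U$ of size $k=\lceil u/16\rceil$. For $i\in V$, the squared distance from $f_i$ to the span of $\{f_j:j\in V\setminus\{i\}\}$ equals $1/((K_{VV})^{-1})_{ii}$. Let $T$ be the set of $i\in V$ for which this is at least $1/4$.

Take $i$ uniformly from $V$ and condition on $V\setminus\{i\}$. Then $i$ is uniform among the other $u-k+1$ elements of $U$. The projection of $f_i$ onto the span above therefore has expected squared length at most $(k-1)/(u-k+1)\le1/15$. If $i\notin T$, that squared length exceeds $1/4$. So the probability that $i\notin T$ is at most $4/15$. By Markov's inequality, $|T|\ge k/2\ge n/64$ with probability at least $7/15$. We redraw until $|T|\ge k/2$, which takes $O(1)$ iterations in expectation.

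Discarding vectors can only increase the distances. Hence $\operatorname{tr}\big((K_{TT})^{-1}\big)\le4N$, so $K_{TT}\succeq\frac1{4N}\mathrm{Id}$. Equivalently, $((Q+\mathrm{Id})^{-1})_{TT}\preceq(1-\frac1{4N})\mathrm{Id}$. By (8), every $z$ satisfies $z^T(Q+\mathrm{Id})z\ge(1+\frac1{4N})\|z_T\|_2^2$, that is,

$$\|z_T\|_2^2\le4N\big(z^TQz+\|z_{T^c}\|_2^2\big). \tag{16}$$

Apply the same procedure to $Q_1=((Q^{-1})_{T^cT^c})^{-1}$. Suppose it returns a partition $I_1,J$ of $T^c$ that satisfies the conclusion with a constant $\Lambda_1\ge1$ in place of $\Lambda$. If $T^c$ is empty, take $\Lambda_1=1$. Put $I=T\cup I_1$. Then

$$(Q^{-1})_{JJ}=(Q_1^{-1})_{JJ}\succeq\Lambda_1^{-1}\mathrm{Id}.$$

If $z$ is supported on $I$, then (8) gives $z^TQz\ge\|z_{T^c}\|_{Q_1}^2\ge\|z_{T^c}\|_2^2/\Lambda_1$. Combined with (16), this yields

$$\|z\|_2^2\le\big(4N(1+\Lambda_1)+\Lambda_1\big)\,z^TQz\le9N\Lambda_1\,z^TQz .$$

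Each level of the recursion thus multiplies the constant by at most $9N$ and the order by at most $63/64$. There are at most $1+64\log N$ levels, which proves the lemma. □
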